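# Adaptive estimators and centred confidence intervals at a fixed parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian models, an estimator of a linear functional with small mean squared error on a smooth class $\mathcal F_1$ is a poor centre for a confidence interval over a rougher class $\mathcal F_2$. The known bounds use parameters that change with the sample size. We determine how often the loss must occur at one fixed parameter, for symmetric convex classes whose moduli of continuity satisfy a power-law condition. Suppose that the risk bound on $M\mathcal F_1$ grows with $M$, up to a logarithm, like the $p$th power of the minimax factor. If $p>1$, there is a single $f\in\mathcal F_2$ at which every such estimator misses the minimax rate of $\mathcal F_2$, with probability tending to one, along sample sizes whose reciprocals up to $N$ sum to $(1+o(1))(\ln\ln N)^2/(2\ln p)$. A matching estimator shows that this is exact, whatever the functional and the classes. For $p=1$ the answer depends on the classes. We find its exact asymptotics for Lipschitz classes and its exponent for a family of $\ell_s$ bodies.

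*Keywords:* adaptive estimation; confidence intervals; constrained risk inequality; fixed-parameter asymptotics; modulus of continuity; unknown radius

## 1. Introduction

Let a linear functional $Tf$ be estimated from the white noise model

$$dY(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad |t|\le \tfrac12, \tag{1}$$

or from the sequence model

$$Y_i=f_i+n^{-1/2}W_i,\qquad i=0,1,\dots, \tag{2}$$

with independent standard normal $W_i$. Write $\|\cdot\|$ for the $L_2$ or $\ell_2$ norm, and put

$$\omega_+(\epsilon,\mathcal F,\mathcal G)=\sup\{|Tg-Tf|:\ \|g-f\|\le\epsilon,\ f\in\mathcal F,\ g\in\mathcal G\},\qquad \omega(\epsilon,\mathcal F)=\omega_+(\epsilon,\mathcal F,\mathcal F). \tag{3}$$

For convex $\mathcal F$, both the minimax root mean squared error and the minimax length of a confidence interval are of order $\omega(n^{-1/2},\mathcal F)$ (Donoho and Liu 1991; Donoho 1994; Cai and Low 2004).

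Cai and Low (2005a) found a conflict between these two criteria. Let $\mathcal F_1\subset\mathcal F_2$ be symmetric and convex, with minimax rates $n^{-q_1/2}$ and $n^{-q_2/2}$, where $q_2<q_1$. An estimator whose mean squared error is rate-optimal on $\mathcal F_1$ makes an error of order at least $(\ln n/n)^{q_2/2}$, with probability tending to one, at some $f_n\in\mathcal F_2$. A valid confidence interval centred on it is therefore too long at $f_n$.

The parameters $f_n$ move with $n$, whereas confidence intervals are often justified by asymptotics at a fixed $f$. We ask how far the theorem of Cai and Low can be strengthened to a statement about a single $f$.

If the constraint concerns $\mathcal F_1$ alone, no such statement holds (Proposition 1). Adaptive estimators, however, usually satisfy a risk bound on every ball $M\mathcal F_1$, with a constant that is polynomial in $M$. We show that this forces the loss at a fixed $f$, and that the degree of the polynomial determines how often it occurs.

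A set $S$ of sample sizes is measured by

$$|S|_N=\sum_{n\in S,\ n\le N}\frac1n . \tag{4}$$

Each doubling of the sample size has weight about $\ln 2$, and all sample sizes together have weight about $\ln N$. Let $p\ge1$ be the ratio of the degree in $M$ to the minimax degree. Under Condition B below, the best estimator has the following exceptional set at its worst $f$.

| Constraint | Weight of the exceptional sample sizes up to $N$ |
|---|---|
| $\mathcal F_1$ only | bounded, for each $f$ |
| $p>1$ | $\sim(\ln\ln N)^2/(2\ln p)$ |
| $p=1$, Lipschitz classes | $\sim(1-q_2/q_1)\ln N\,\ln\ln\ln N/\ln\ln N$ |
| $p=1$, the $\ell_s$ bodies (15) | $(\ln N)^{\nu}$, $\nu=sq_2/(sq_2+2-2q_2)$, up to an arbitrarily small change of exponent |

The lower bounds hold in probability, with $f$ and $S$ chosen before the estimator. The upper bounds hold in mean squared error.

The logarithmic cost of adaptation is due to Lepski (1990). It was developed by Brown and Low (1996), Lepski and Spokoiny (1997) and Cai and Low (2005b). Duchi and Ruan (2018) extend the constrained risk inequality to general losses, and Shihab and Habib (2026) study the worst ratio of adaptive to minimax risk over a scale of Hölder classes. Closer to our question, Efromovich and Low (1994) show that the logarithm can be confined to a small set of functions, and Brown, Low and Zhao (1997) show that fixed-parameter and minimax asymptotics can differ sharply. Picard and Tribouley (2000) and Giné and Nickl (2010) obtain adaptive confidence statements by excluding functions whose roughness vanishes over long ranges of scales. Our lower bounds use lacunary series, a standard source of such functions. None of these works counts the sample sizes at which the penalty is forced.

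Section 2 states the error bounds and gives examples. Section 3 applies them to confidence intervals. Section 4 contains the proofs.

## 2. Error bounds at a fixed parameter

Throughout, $n\ge3$ is an integer and an estimator means a sequence $\hat T=(\hat T_n)$. Constants $c,C$ may change from line to line. They do not depend on $n$, $N$, $M$ or $f$.

### 2.1. Adaptation to the radius

**Condition B.** The sets $\mathcal F_1,\mathcal F_2$ are symmetric and convex, and $\mathcal F_2$ is closed. There are $0<q_2<q_1<1$ such that, with $a=(q_1-q_2)/(1-q_1)$ and for all $0<\epsilon\le1$,

$$\omega(\epsilon,\ \epsilon^{-a}\mathcal F_1\cap\mathcal F_2)\ge c\,\epsilon^{q_2}, \tag{5}$$

$$\omega_+(\epsilon,\ \epsilon^{-a}\mathcal F_1,\ \mathcal F_2)\le C\epsilon^{q_2}. \tag{6}$$

Since $\omega(\epsilon,M\mathcal F)=M\omega(\epsilon/M,\mathcal F)$, the condition implies $\omega(\epsilon,\mathcal F_i)\asymp\epsilon^{q_i}$. The radius $\epsilon^{-a}$ makes the two classes equally hard at noise level $\epsilon$. The condition says that their intersection is then no easier, and their sum no harder.

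The minimax mean squared error on $M\mathcal F_1$ is of order $M^{2(1-q_1)}n^{-q_1}$. For $1\le p<\infty$, call $\hat T$ **$p$-adaptive** if, for some $C$,

$$\sup_{f\in M\mathcal F_1}E_f(\hat T_n-Tf)^2\le C\,M^{2p(1-q_1)}\Big(\frac{\ln (eM)}{n}\Big)^{q_1}\qquad\text{for all } M\ge1,\ n\ge3. \tag{7}$$

Such an estimator is rate-optimal on each fixed ball. Conversely, any bound of the form $CM^{r}n^{-q_1}$ implies (7) for some $p$. The logarithm is the usual payment for an unknown radius. All our lower bounds remain true if $\ln(eM)$ is enlarged to $\ln(nM)$.

Errors are compared with the rates

$$r_n(\rho)=\Big(\frac{(\ln n)^\rho}{n}\Big)^{q_2/2},\qquad 0\le\rho\le1. \tag{8}$$

Thus $r_n(0)$ is the minimax rate on $\mathcal F_2$, and $r_n(1)$ is the rate in the bound of Cai and Low. The next result explains why (7) must involve more than one radius.

**Proposition 1.** *Under Condition B there is an estimator whose maximum mean squared error is $O(n^{-q_1})$ on $\mathcal F_1$ and $O(r_n^2(1))$ on $\mathcal F_2$, and which satisfies $E_f(\hat T_n-Tf)^2\le Cr_n^2(0)$ for every $f\in\mathcal F_2$ and all $n\ge n_0(f)$.*

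### 2.2. The size of the exceptional set

**Theorem 1.** *Assume Condition B and let $1<p<\infty$. There is an $f\in\mathcal F_2$ and, for each $0\le\rho<1$, a set $S$ with*

$$|S|_N\sim(1-\rho)\frac{(\ln\ln N)^2}{2\ln p}, \tag{9}$$

*such that every $p$-adaptive estimator satisfies*

$$\lim_{n\to\infty,\ n\in S}P_f\big(|\hat T_n-Tf|\ge A\,r_n(\rho)\big)=1\qquad\text{for every }A>0. \tag{10}$$

The next theorem shows that (9) cannot be improved, even in the constant.

**Theorem 2.** *Assume Condition B and let $1\le p<\infty$. There are a $p$-adaptive estimator $T^*$ and a constant $C$ for which the sets*

$$\mathcal E_\rho(f)=\{n:\ E_f(T_n^*-Tf)^2>C\,r_n^2(\rho)\},\qquad f\in\mathcal F_2, \tag{11}$$

*have the following properties.*

(i) *$\mathcal E_1(f)$ is empty for every $f\in\mathcal F_2$.*

(ii) *If $p>1$ and $0\le\rho<1$, then*

$$\sup_{f\in\mathcal F_2}|\mathcal E_\rho(f)|_N\le(1-\rho)\frac{(\ln\ln N)^2}{2\ln p}+O(\ln\ln N). \tag{12}$$

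(iii) *If $p=1$, then*

$$\sup_{f\in\mathcal F_2}|\mathcal E_0(f)|_N\le\Big(1-\frac{q_2}{q_1}+o(1)\Big)\frac{\ln N\,\ln\ln\ln N}{\ln\ln N}. \tag{13}$$

**Remark.** The estimator depends on $T$, $\mathcal F_1$, $\mathcal F_2$ and $p$, but not on $M$ or $\rho$. By (i), it pays no more than the necessary logarithm in the worst case over $\mathcal F_2$. By (ii) and (iii), at each $f$ it attains the minimax rate outside a set of logarithmic density zero. We do not optimize the constant in (11).

### 2.3. Examples

*Lipschitz classes.* In model (1), let $Tf=f(0)$ and

$$\mathcal F_i=\{f:|f(t)-f(t')|\le|t-t'|^{\beta_i}\text{ for all }t,t'\},\qquad 0<\beta_2<\beta_1\le1.$$

Condition B holds with $q_i=2\beta_i/(2\beta_i+1)$. To see this, put $\epsilon=h^{\beta_2+1/2}$, so that $\epsilon^{q_2}=h^{\beta_2}$ and $\epsilon^{-a}=h^{\beta_2-\beta_1}$. The function

$$\varphi(t)=h^{\beta_2-1}(h/2-|t|)_+ \tag{14}$$

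lies in $\epsilon^{-a}\mathcal F_1\cap\mathcal F_2$, has norm at most $\epsilon$ and has $\varphi(0)=h^{\beta_2}/2$. This gives (5). Averaging over $[-h/2,h/2]$ bounds the left side of (6) by $h^{-1/2}\epsilon+\epsilon^{-a}h^{\beta_1}+h^{\beta_2}=3\epsilon^{q_2}$.

*The $\ell_s$ bodies.* In model (2), fix $0<q_2<q_1<1$ and $1\le s<\infty$, and let

$$Tf=\sum_j2^{(1-q_2)j}f_j,\qquad \mathcal F_1=\Big\{\sum_j|2^{(1+a)j}f_j|^s\le1\Big\},\qquad \mathcal F_2=\Big\{\sum_j|2^{j}f_j|^s\le1\Big\}. \tag{15}$$

Choose $j$ with $2^{-j}\le\epsilon<2^{1-j}$. The multiple $2^{-a-j}e_j$ of the $j$th coordinate vector gives (5). Splitting the series for $T$ at $j$ gives (6).

For $p>1$, Theorems 1 and 2 give the same answer in both examples. For $p=1$ the answers differ.

**Theorem 3.**

(i) *For the Lipschitz classes there are $f\in\mathcal F_2$ and $S$ with*

$$|S|_N\sim\Big(1-\frac{q_2}{q_1}\Big)\frac{\ln N\,\ln\ln\ln N}{\ln\ln N}$$

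*such that every $1$-adaptive estimator satisfies (10) with $\rho=0$. Hence (13) is exact for these classes.*

(ii) *For the Lipschitz classes there are also $f\in\mathcal F_2$, $d>0$ and an infinite sequence of sample sizes along which $P_f(|\hat T_n-Tf|\ge d\,r_n(1))\to1$, for every estimator that is $p$-adaptive for some $p$.*

(iii) *For (15), let $\nu=sq_2/(sq_2+2-2q_2)$ and $\delta>0$. There are $f\in\mathcal F_2$ and $S$, with $|S|_N\ge(\ln N)^{\nu-\delta}$ for large $N$, such that every $1$-adaptive estimator satisfies (10) with $\rho=0$. Conversely, for $p=1$, the estimator and the constant in Theorem 2 can be chosen so that $\sup_{f\in\mathcal F_2}|\mathcal E_0(f)|_N=O((\ln N)^{\nu+\delta})$.*

Part (ii) is a fixed-function form, along a subsequence, of equation (28) of Cai and Low (2005a). Parts (i) and (iii) show that for $p=1$ the orders of the moduli do not determine the size of the exceptional set.

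## 3. Confidence intervals

### 3.1. Intervals centred on adaptive estimators

Write $L(CI)$ for the length of an interval and fix $0<\alpha<1$. The lower bound below requires coverage only asymptotically and only at one parameter. It also applies to intervals that merely contain the estimator.

**Corollary 1.** *Assume Condition B, and let $1<p<\infty$ and $0\le\rho<1$.*

(i) *Take $f$ and $S$ from Theorem 1, and let $CI_n$ be intervals containing a $p$-adaptive estimator. If $\liminf_n P_f(Tf\in CI_n)\ge1-\alpha$, then $E_fL(CI_n)/r_n(\rho)\to\infty$ along $S$. If instead $L(CI_n)/r_n(\rho)$ is bounded in $P_f$-probability, then $P_f(Tf\in CI_n)\to0$ along $S$.*

(ii) *There are intervals $CI_n^*$ centred at $T_n^*$, with coverage at least $1-\alpha$ over $\mathcal F_2$ for every $n$, such that $E_fL(CI_n^*)\le C_\alpha r_n(\rho)$ whenever $f\in\mathcal F_2$ and $n\notin\mathcal E_\rho(f)$.*

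Thus (9) is also the exact size of the set of sample sizes at which centring must cost length at a fixed parameter. The same proof carries parts (i) and (iii) of Theorem 3 over to intervals.

### 3.2. Example

Take the Lipschitz classes with $\beta_1=1$ and $\beta_2=\beta$. Suppose that an estimator of $f(0)$ has mean squared error at most $CM^2n^{-2/3}$ whenever $f$ has Lipschitz constant $M\ge1$. It is then $3$-adaptive.

There is one $\beta$-Lipschitz function at which every valid interval centred on any such estimator has expected length of larger order than $n^{-\beta/(2\beta+1)}$, along a set of weight $(1+o(1))(\ln\ln N)^2/(2\ln3)$. If the estimator has the best possible power of $M$, so that $p=1$, the weight for a suitable function rises to

$$(1+o(1))\,\frac{1-\beta}{2\beta+1}\,\frac{\ln N\,\ln\ln\ln N}{\ln\ln N}.$$

## 4. Proofs

Write $q=q_2$ and $\gamma=q_1/(2(q_1-q))$. We use the identities $a(1-q_1)=q_1-q$ and $(1+a)(1-q_1)=1-q$.

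### 4.1. Lower bounds

The starting point is a special case of Lemma 1 of Cai and Low (2005a).

**Lemma 1.** *If $E_g(\hat T_n-Tg)^2\le\delta^2$ and $\Delta=|Tf-Tg|>0$, then*

$$P_f(|\hat T_n-Tf|<\Delta/2)\le\frac{2\delta}{\Delta}\exp\big(n\|f-g\|^2/2\big).$$

*Proof.* By Chebyshev's inequality the event has $P_g$-probability at most $4\delta^2/\Delta^2$. Apply the Cauchy–Schwarz inequality and $E_g(dP_f/dP_g)^2=\exp(n\|f-g\|^2)$. □

We apply this to a series and its partial sums. For $k\ge k_0$, let $t_k\ge1$ satisfy $t_{k+1}\ge t_k+1$, and let $c_k$ be nonincreasing with $e^{-t_k}\le c_k\le1$. By (5), symmetry and convexity, there are

$$\varphi_k\in e^{at_k}\mathcal F_1\cap\mathcal F_2,\qquad \|\varphi_k\|\le e^{-t_k},\qquad T\varphi_k\ge2d_0e^{-qt_k},$$

for a constant $d_0>0$. Put

$$n_k=e^{2t_k}c_k^{-2/q},\qquad \Gamma_k=(q_1-q)(t_k-pt_{k-1})-\frac{q_1}2\ln t_k,\qquad \Lambda_k=\tfrac14\Gamma_k\,c_k^{2/q-2}.$$

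The next lemma says that when $\Gamma_k$ is large, the error cannot fall below the order $n_k^{-q/2}$ until the sample size has grown by the factor $\Lambda_k$.

**Lemma 2.** *Suppose that the partial sums of $f=\sum_kc_k\varphi_k$ lie in $\mathcal F_2$. Then $f\in\mathcal F_2$. If $\hat T$ satisfies (7), possibly with $\ln(nM)$ in place of $\ln(eM)$, then for $k>k_0$ and $n_k\le n\le\Lambda_kn_k$,*

$$P_f\big(|\hat T_n-Tf|<d_0n_k^{-q/2}\big)\le Ce^{-\Gamma_k/2}.$$

*Proof.* The series converges in norm and $\mathcal F_2$ is closed, so $f\in\mathcal F_2$. Since $\omega(\epsilon,\mathcal F_2)\to0$, we have $Tf=\sum c_kT\varphi_k$.

Let $g=\sum_{i<k}c_i\varphi_i$. Then $g\in M\mathcal F_1$ for some $1\le M\le Ce^{at_{k-1}}$, and

$$\Delta=Tf-Tg\ge2d_0n_k^{-q/2},\qquad \|f-g\|\le2c_ke^{-t_k}.$$

For $n$ in the stated range, $n\|f-g\|^2/2\le2\Lambda_kc_k^{2-2/q}=\Gamma_k/2$ and $\ln(nM)\le Ct_k$. Since $n\ge n_k\ge e^{2t_k}$, the root mean squared error $\delta$ at $g$ satisfies

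$$\delta/\Delta\le Ce^{p(q_1-q)t_{k-1}}\,t_k^{q_1/2}\,n_k^{-(q_1-q)/2}\le Ce^{-\Gamma_k}.$$

Lemma 1 completes the proof. □

*Proof of Theorem 1.* Take $t_k=p^kk/(k+1)$ and $c_k=1/(k(k+1))$, with $k_0$ large. Since $\sum c_k\le1$, the partial sums lie in $\mathcal F_2$. Also $t_k-pt_{k-1}=p^k/(k(k+1))$, so $\Gamma_k\to\infty$ and $\ln\Lambda_k=k\ln p+O(\ln k)$.

Let $S$ consist of the integers in the intervals $[k\,t_k^\rho n_k,\ \Lambda_kn_k]$ for large $k$. In the $k$th interval $\ln n\asymp t_k$, so $n_k^{-q/2}/r_n(\rho)\ge ck^{q/2}$. Lemma 2 gives (10).

The intervals are eventually disjoint, and the $k$th has weight $(1-\rho)k\ln p+O(\ln k)$. The last one below $N$ has index $\ln\ln N/\ln p+O(1)$. Summation gives (9). □

### 4.2. The estimator

We first decompose $T$ into nearly orthogonal pieces. The linear estimators in the proof are built from least favourable elements, as in Donoho (1994).

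**Lemma 3.** *Under Condition B there are vectors $\psi_j$, $j\ge0$, and a constant $B$ with the following properties. With $\theta_j=\langle\psi_j,f\rangle$, we have $Tf=\sum_j\theta_j$ on $\mathcal F_1\cup\mathcal F_2$, and for $j\ge1$,*

$$|\theta_j|\le B2^{-(q+a)j}\quad(f\in\mathcal F_1),\qquad |\theta_j|\le B2^{-qj}\quad(f\in\mathcal F_2). \tag{16}$$

*Moreover, for all $i,j\ge 0$,*

$$|\langle\psi_i,\psi_j\rangle|\le\tfrac13B^2\,2^{(1-q)(i+j)}\,2^{-|i-j|}. \tag{17}$$

*Proof.* The sets $\mathcal G_j=2^{aj}\mathcal F_1+\mathcal F_2$ are symmetric, convex and increasing. By (6) and rescaling,

$$|Th|\le C2^{-qj}\max(1,2^j\|h\|),\qquad h\in\mathcal G_j.$$

Let $\lambda=2^{(2-q)j}$. Then $Q(h)=Th-\lambda\|h\|^2/2$ is bounded above on $\mathcal G_j$. By the parallelogram law, a maximizing sequence $h_m$ is Cauchy. Hence $h_m\to u_j$ and $Th_m\to t$ for some $u_j$ and $t$.

For $h\in\mathcal G_j$, compare $Q((1-\epsilon)h_m+\epsilon h)$ with $\sup Q$. Letting $m\to\infty$ and then $\epsilon\downarrow0$ gives

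$$Th-\lambda\langle u_j,h\rangle\le t-\lambda\|u_j\|^2.$$

Taking $h=0$ gives $\lambda\|u_j\|^2\le t\le C2^{-qj}\max(1,2^j\|u_j\|)$. Thus $\|u_j\|\le C2^{-j}$ and $t\le C2^{-qj}$. By symmetry, $\xi_j=\lambda u_j$ satisfies

$$\|\xi_j\|\le C2^{(1-q)j},\qquad |Th-\langle\xi_j,h\rangle|\le C2^{-qj}\quad(h\in\mathcal G_j).$$

Put $\psi_j=\xi_j-\xi_{j-1}$, with $\xi_{-1}=0$. The series for $T$, the bounds (16) and the case $i=j$ of (17) follow.

If $i<j$, then $u_i$ lies in the closure of $\mathcal G_{j-1}$, where $|\langle\psi_j,\cdot\rangle|\le C2^{-qj}$. Hence $|\langle\psi_j,\xi_i\rangle|\le C2^{(2-q)i-qj}$. The same bound holds for $\xi_{i-1}$, which proves (17). □

Let $y_j$ be the observed value of $\langle\psi_j,f\rangle$, and set

$$x=\tfrac12\log_2n,\qquad x_0=\frac{x}{1+a},\qquad \sigma_j=2^{(1-q)j-x},\qquad U_J=\sum_{j=0}^Jy_j.$$

Then $y_j=\theta_j+\sigma_jz_j$, where $(z_j)$ is centred Gaussian. By (17), its covariance matrix has operator norm at most $B^2$.

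For integers $i$, let

$$\tau(i)=2^{(1+a)i}\quad(i\ge0),\qquad \tau(i)=(1+|i|)^{1/2}\quad(i<0).$$

For every $i$, $\tau(i)$ is at least as large as each of $2^{(1+a)i}$, $2^i$ and $(1+|i|)^{1/2}$. Put $\kappa=(32p)^{1/2}$. An integer $J\ge x_0$ is *accepted* if

$$|y_j|\le2\kappa B\sigma_j\,\tau(J-j)\qquad\text{for all }j\ge1.$$

Let $\hat J$ be the least accepted integer. With $b=q_1/(2(1-q))$, define

$$D(J)=\max\Big\{J,\ \big\lceil\min\{x,\ x_0+p(J-x_0)+b\log_2(1+J-x_0)\}\big\rceil\Big\},\qquad T_n^*=U_{D(\hat J)}. \tag{18}$$

Set $T^*_n=0$ if no integer is accepted.

The tests with $j>J$ are of Lepski's type, with thresholds growing as in Lepski and Spokoiny (1997). The tests with $j\le J$ use coarse levels to detect that $f$ lies outside a small multiple of $\mathcal F_1$. The map $D$ then spends the extra variance that (7) allows, moving towards the level $x$ that is optimal for $\mathcal F_2$.

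For the analysis, put $K=\lceil(x+\log_2M)/(1+a)\rceil$ when considering $f\in M\mathcal F_1$, and $K=\lceil x\rceil$ when considering $f\in\mathcal F_2$.

**Lemma 4.** *In either case, $P_f(\hat J\ge K+k)\le C\,32^{-pk}$ for all $k\ge0$.*

*Proof.* By (16), $|\theta_j|\le B\sigma_j\tau(J-j)$ for all $J\ge K$ and $j\ge1$. Write $\zeta_j=z_j/B$. Rejection of such a $J$ implies $\zeta_j^2>\kappa^2(1+|J-j|)$ for some $j$.

Let $I=\{K,\dots,K+k-1\}$ and $d_j=\operatorname{dist}(j,I)$. An index $j\in I$ can reject at most $2\zeta_j^2/\kappa^2$ elements of $I$. An index $j\notin I$ can reject at most $(\zeta_j^2/\kappa^2-d_j)_+$. If all of $I$ is rejected, then

$$\Phi(\zeta):=\frac14\sum_{j\in I}\zeta_j^2+\frac18\sum_{j\notin I}(\zeta_j^2-\kappa^2d_j)_+\ \ge\ \frac{\kappa^2k}8=4pk.$$

Any finite subvector of $\zeta$ can be made standard normal by adding an independent centred Gaussian vector. Since $e^\Phi$ is convex, Jensen's inequality and monotone convergence bound $Ee^{\Phi(\zeta)}$ by its value for independent standard normals. That value is at most $2^{k/2}\prod_{d\ge1}(1+2e^{-d/8})^2$. Markov's inequality and $\sqrt2\,e^{-4p}\le32^{-p}$ finish the proof. □

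Let $Z=\sum_{j\le D(\max(\hat J,K))}\sigma_j|z_j|$. Since $D$ is nondecreasing, Lemma 4 and the Cauchy–Schwarz inequality give

$$|T_n^*-Tf|\le Z+\sum_{j>D(\hat J)}|\theta_j|,\qquad E_fZ^2\le C\sum_{k\ge0}\sigma_{D(K+k)}^2\,32^{-pk/2}. \tag{19}$$

**Lemma 5.** *The estimator $T^*$ is $p$-adaptive.*

*Proof.* Let $f\in M\mathcal F_1$ and $u=K-x_0$, so that $0\le u\le1+(\log_2M)/(1+a)$. By (18),

$$\sigma_{D(K+k)}\le2\,n^{-q_1/2}\,2^{p(1-q)(u+k)}(1+u+k)^{q_1/2}.$$

Thus $E_fZ^2$ is bounded by the right side of (7).

For $\hat J<j\le K$, acceptance of $\hat J$ gives $|\theta_j|\le2\kappa B\sigma_j(1+u)^{1/2}+\sigma_j|z_j|$. For $j>K$ we have $|\theta_j|\le B\sigma_j$. Combining these bounds with (16) and summing two geometric series,

$$\sum_{j>\hat J}|\theta_j|\le Z+C\sum_j\min\{\sigma_j(1+u)^{1/2},\ M2^{-(q+a)j}\}\le Z+CM^{1-q_1}\Big(\frac{1+u}{n}\Big)^{q_1/2}.$$

As $D(\hat J)\ge\hat J$, (19) gives (7). □

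### 4.3. Counting the exceptional sample sizes

Fix $f\in\mathcal F_2$, $\rho\in[0,1]$ and $\eta\in(q,1)$. Constants may now depend on $\eta$. For $j\ge1$, define $v_j\in[0,\infty]$ by $|\theta_j|=B2^{-q(j+v_j)}$. Let $4^\ell=32\kappa^2$ and put

$$x_j=j+\eta v_j+\frac\rho2\log_2j+\ell,\qquad m_j=4^{x_j},\qquad \mu_j=\frac{|\theta_j|}{B\sigma_j}=2^{x-j-qv_j}.$$

The following notions depend on $f$ and $n$, but not on the data.

- An index $j$ is *active* if $n\ge m_j$, that is, if $x\ge x_j$. It then stays active at all larger sample sizes.
- An integer $J\ge x_0$ is *refuted* if $\mu_i\ge4\kappa\tau(J-i)$ for some active $i$.
- The sample size $n$ is *bad* if there are an unrefuted $J\ge x_0$ and an active $j>D(J)$.

**Lemma 6.** *If $n$ is not bad, then $E_f(T_n^*-Tf)^2\le Cr_n^2(\rho)$.*

*Proof.* Here $D(K+k)=K+k$, so $E_fZ^2\le Cn^{-q}$. We bound the sum $\sum_{j>D(\hat J)}|\theta_j|$ in (19) according to the value of $\hat J$. If $\hat J\ge x$, it is at most $Cn^{-q/2}$ by (16).

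If $\hat J$ is unrefuted, the sum contains only inactive indices. Put $x'=x-(\rho/2)\log_2(1+x)-\ell$. The terms with $j>x'$ total at most $C2^{-qx'}$. An inactive $j\le x'$ has $\eta v_j>x'-j$, and so

$$|\theta_j|\le B2^{-qx'}2^{-q(1/\eta-1)(x'-j)}.$$

The whole sum is therefore at most $C2^{-qx'}\le Cr_n(\rho)$.

Finally, let $J<x$ be refuted by $i$. Acceptance of $J$ requires $|z_i|\ge B\mu_i/2$, which has probability at most $2e^{-\mu_i^2/8}$. Refutation gives $\mu_i^2\ge32|J-i|$. Activity gives $\mu_i\ge2^{(1-q/\eta)(x-i)}$, and hence $\mu_i^2\ge32(x-i)-C$. Averaging these bounds gives $\mu_i^2\ge16(x-J)-C$, so

$$P_f(\hat J=J)\le Ce^{-2(x-J)}.$$

On this event the square of the sum is at most $Cn^{-q}4^{x-J}$. Since $4<e^2$, these values of $J$ contribute at most $Cn^{-q}$ in total. □

**Lemma 7.** *If $\rho=1$, no sample size is bad. In general, with $X=\frac12\log_2N$, there are $k\ge0$ and integers $0=j_0<j_1<\dots<j_k\le X$ with the following properties. Writing*

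$$g_l=j_l-j_{l-1},\qquad R_l=g_l\,j_l^{-\rho}\,4^{-(\eta-q)v_{j_l}},$$

*we have $R_l\ge1$,*

$$|\{n:\ n\text{ is bad}\}|_N\le1+\sum_{l=1}^k\ln R_l, \tag{20}$$

*and*

$$j_l\ge p\,j_{l-1}+\gamma\log_2j_{l-1}-C(1+\ln g_{l-1}),\qquad 2\le l\le k. \tag{21}$$

*Proof.* We first derive two consequences of $J$ being unrefuted.

If $j>J$ is active, then $\mu_j^2<32\kappa^2(j-J)$. Since $\mu_j^2=(n/m_j)\,4^\ell j^\rho4^{(\eta-q)v_j}$, this means

$$1\le n/m_j<(j-J)\,j^{-\rho}\,4^{-(\eta-q)v_j}. \tag{22}$$

For $\rho=1$ this is impossible, which proves the first assertion.

Next let $i\le J$ and $j>D(J)$ both be active, and put $u=J-x_0\ge0$. The inequality $\mu_i<4\kappa2^{(1+a)(J-i)}$ reads

$$(1+a)u>ai-qv_i-\log_2(4\kappa).$$

Since $D(J)<j<x$, definition (18) gives

$$pu+b\log_2(1+u)<j-x_0<\frac{aj}{1+a}.$$

As $(1+a)b/a=\gamma$, these two inequalities yield

$$j\ge p\,i'+\gamma\log_2(1+i')-C,\qquad\text{where } i'=(i-C(1+v_i))_+. \tag{23}$$

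We now choose the $j_l$ inductively, together with the intervals $I_l=[m_{j_l},R_lm_{j_l}]$. Given $j_1,\dots,j_{l-1}$, let $n\le N$ be the least bad sample size outside $I_1\cup\dots\cup I_{l-1}$. Stop if there is none.

This $n$ exceeds the sample sizes chosen earlier, so $j_1,\dots,j_{l-1}$ are active at $n$. Let $J$ and $j$ be as in the definition of a bad sample size. If $j_{r-1}\le J<j_r$ for some $r<l$, then (22) applied to $j_r$ gives $n\in I_r$, a contradiction. Hence $J\ge j_{l-1}$. Set $j_l=j$. Then $j_{l-1}<j_l\le X$, and (22) shows that $R_l\ge1$ and $n\in I_l$.

When the process stops, the intervals cover every bad $n\le N$. The integers in $I_l$ have weight at most $4^{-j_l}+\ln R_l$, which gives (20).

Finally, $R_l\ge1$ implies $v_{j_l}\le C\ln g_l\le C\ln j_l$. For $l\ge2$, apply (23) at the $l$th chosen sample size with $i=j_{l-1}$. Then $i'\ge i-C(1+\ln g_{l-1})$ and $1+i'\ge ci$, which gives (21). □

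*Proof of Theorem 2.* Fix any $\eta\in(q,1)$. Lemma 5 gives $p$-adaptivity. By Lemma 6, for a suitable constant in (11), every element of $\mathcal E_\rho(f)$ is bad. Part (i) follows from Lemma 7.

Let $p>1$. By (21), $j_l\ge pj_{l-1}-C(1+\ln j_{l-1})$. Since $j_l\ge l$, it follows that $j_l\ge\frac12(p+1)j_{l-1}$ after a bounded number of steps. Thus $\sum_l(1+\ln j_l)/j_l\le C$. Taking logarithms in the recursion and summing gives

$$\ln j_l\le\ln X-(k-l)\ln p+C,\qquad 1\le l\le k.$$

Since $R_l\le j_l^{1-\rho}$,

$$\sum_l\ln R_l\le(1-\rho)\sum_{i\ge0}(\ln X+C-i\ln p)_+=(1-\rho)\frac{(\ln X)^2}{2\ln p}+O(\ln X).$$

With (20), this proves (12).

Let $p=1$ and $\rho=0$. We may assume $k\ge1$. Put $V=\sum_l\ln g_l$. By concavity,

$$\sum_l\ln R_l\le V\le k\ln(X/k)\le X.$$

Summing (21) and using $j_l\ge l$ gives

$$\gamma\log_2\big((k-1)!\big)\le X+Ck+CV. \tag{24}$$

The right side is $O(X)$, so $k=O(X/\ln X)$ and therefore $V=o(X)$. Substituting these bounds back into (24) gives $k\le(1+o(1))X/(\gamma\log_2X)$. Since $k\ln(X/k)$ increases in $k$ for $k\le X/e$,

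$$V\le(1+o(1))\frac{X\ln\ln X}{\gamma\log_2X}.$$

Now $X/\log_2X\sim\ln N/(2\ln\ln N)$ and $1/(2\gamma)=1-q/q_1$, so (13) follows. All the bounds are uniform in $f$. □

### 4.4. Remaining proofs

*Proof of Theorem 3.* For the Lipschitz classes, take $\varphi_k$ from (14) with $h_k^{\beta_2+1/2}=e^{-t_k}$. The $h_k$ decrease at least geometrically and $0<\beta_2<1$. Hence

$$\sum_k|\varphi_k(t)-\varphi_k(t')|\le\sum_kh_k^{\beta_2}\min\Big(1,\frac{|t-t'|}{h_k}\Big)\le C|t-t'|^{\beta_2}.$$

Lemma 2 therefore applies with all $c_k$ equal to a small constant.

(i) Let $p=1$. Starting from a large value, define

$$t_k=t_{k-1}+\gamma\ln t_{k-1}+\frac{\ln t_{k-1}}{\ln\ln t_{k-1}}.$$

Then $\Lambda_k\asymp\Gamma_k\asymp\ln t_k/\ln\ln t_k$. Let $S$ consist of the integers in $[n_k\ln\Lambda_k,\ n_k\Lambda_k]$ for large $k$. Lemma 2 gives (10).

These intervals are eventually disjoint, and the $k$th has weight $(1+o(1))\ln\ln t_k$. The number of $k$ with $t_k\le t$ is asymptotic to $t/(\gamma\ln t)$. Since $\ln n_k=2t_k+O(1)$, we obtain $|S|_N\sim t\ln\ln t/(\gamma\ln t)$ with $t=\frac12\ln N$, as claimed.

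(ii) Take $t_k=k!$. For every fixed $p$, $\Gamma_k\sim(q_1-q)t_k$. For a small $c>0$ not depending on $p$, the integer $n=\lfloor c\,t_kn_k\rfloor$ therefore lies in $[n_k,\Lambda_kn_k]$ for all large $k$. At this sample size $n_k^{-q/2}\asymp r_n(1)$. Apply Lemma 2.

(iii) Note that $1/\nu-1=2(1-q)/(sq)$. Choose $m>1/\nu$ with $1/m>\nu-\delta$, and then $r>1/s$ with $m-1>2r(1-q)/q$. Take $t_k=k^m$ and $c_k=k^{-r}$ for $k\ge k_0$, where $k_0$ is large enough that $\sum c_k^s\le1$.

The vectors $\varphi_k$ of Section 2.3 then lie on distinct coordinates, so the partial sums lie in $\mathcal F_2$. With $p=1$ we have $\Gamma_k\asymp k^{m-1}$, and $\Lambda_k$ grows like a positive power of $k$. The intervals $[\Lambda_k^{1/2}n_k,\Lambda_kn_k]$ are eventually disjoint and of weight at least one. The number of them below $N$ is of order $(\ln N)^{1/m}$. Lemma 2 gives the lower bound.

For the upper bound, $\psi_j=2^{(1-q)j}e_j$ and $B=2$ satisfy the conclusions of Lemma 3. Sections 4.2 and 4.3 use nothing else about the $\psi_j$. With this choice, $\sum_j2^{-sqv_j}\le1$ on $\mathcal F_2$. Put $\nu'=sq/(sq+2(\eta-q))$. For $\rho=0$, Hölder's inequality gives

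$$\nu'\sum_l\ln R_l\le\sum_lR_l^{\nu'}=\sum_lg_l^{\nu'}\big(2^{-sqv_{j_l}}\big)^{1-\nu'}\le X^{\nu'}.$$

Choose $\eta$ so close to one that $\nu'\le\nu+\delta$, and apply Lemma 6 and (20). □

*Proof of Proposition 1.* Let $\Omega$ be the event that

$$|y_j|>B2^{-(q+a)j}+4B\sigma_j\sqrt{\ln n}\qquad\text{for some }1\le j\le\lceil x\rceil.$$

Use $U_{\lceil x\rceil}$ on $\Omega$ and $U_{\lceil x_0\rceil}$ otherwise. The errors of both linear estimators have bounded fourth moments on $\mathcal F_1\cup\mathcal F_2$.

If $f\in\mathcal F_1\cup\mathcal F_2$ satisfies the first bound in (16) for every $j$, then $P_f(\Omega)\le Cn^{-7}$. The Cauchy–Schwarz inequality then bounds the risk by $Cn^{-q_1}$. This covers $\mathcal F_1$. If a fixed $f\in\mathcal F_2$ violates that bound for some $j$, then $P_f(\Omega^c)$ is exponentially small in $n$, and the risk is eventually at most $Cn^{-q}$.

For the uniform bound on $\mathcal F_2$, let $n$ be large and choose $j$ between $\lceil x_0\rceil$ and $\lceil x\rceil$ with $4^j\asymp n/\ln n$. On $\Omega^c$ we have $|U_{\lceil x_0\rceil}-U_j|\le Cr_n(1)$. Both $U_j$ and $U_{\lceil x\rceil}$ have risk at most $Cr_n^2(1)$ on $\mathcal F_2$. □

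*Proof of Corollary 1.* An interval containing both $\hat T_n$ and $Tf$ has length at least $|\hat T_n-Tf|$. Hence

$$P_f(Tf\in CI_n)\le P_f\big(L(CI_n)\ge Ar_n(\rho)\big)+P_f\big(|\hat T_n-Tf|<Ar_n(\rho)\big).$$

By (10), the last term tends to zero along $S$ for every $A$. This proves both statements in (i).

For (ii) we use the widening device in equation (46) of Cai and Low (2005a). The risk of $U_{\lceil x\rceil}$ on $\mathcal F_2$ is at most $Cn^{-q}$. By Chebyshev's inequality, $U_{\lceil x\rceil}\pm(C/\alpha)^{1/2}n^{-q/2}$ has coverage at least $1-\alpha$ there. It is contained in

$$CI_n^*=T_n^*\pm\big(|T_n^*-U_{\lceil x\rceil}|+(C/\alpha)^{1/2}n^{-q/2}\big).$$

The expected length of $CI_n^*$ is at most $2\{E_f(T_n^*-Tf)^2\}^{1/2}+C_\alpha n^{-q/2}$, and (11) gives the result. □
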